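# A Short Proof of Quadratic Convergence for Chu's Method for Inverse Singular Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the quadratic convergence theorem for Chu's iterative method for the $m\times n$ inverse singular value problem. The problem is assumed to be solvable, with positive and distinct prescribed singular values. One step of the method is regarded as a smooth map, and the theorem is obtained from the derivative of this map at a solution and Taylor's formula. The constant depends on a bound for the inverse of the approximate Jacobian. For $m\le n+1$ the error in the orthogonal factors may be measured from any singular value decomposition of the solution. For $m\ge n+2$ it is measured from the nearest one or, when the Jacobian at the solution is nonsingular and the starting point is close enough, from the limit of the iteration. Two examples show that the estimate is false without such qualifications.

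## 1. Introduction.

Newton-type methods that update approximate eigenvectors by Cayley transforms go back to Friedland, Nocedal and Overton [6]. Chu [4] carried the idea over to the following problem:

> **(ISVP)** For $B_0,\ldots,B_n\in R^{m\times n}$ with $m\ge n$, put $B(c):=B_0+c_1B_1+\ldots+c_nB_n$. Determine $c\in R^n$ so that $B(c)$ has prescribed singular values $\sigma_1^*,\ldots,\sigma_n^*$.

We assume throughout, as in the convergence theorem of [4], that $\sigma_1^*>\ldots>\sigma_n^*>0$ and that a solution $c^*$ exists.

Some notation is needed to state that theorem. Let $\Sigma$ be the $m\times n$ diagonal matrix with entries $\sigma_i^*$, and let $\mathcal{O}:=\mathcal{O}(m)\times\mathcal{O}(n)$ be the set of pairs of orthogonal matrices. The singular value decompositions of $B(c^*)$ form the compact set

$$\mathcal{S}:=\{(\hat U,\hat V)\in\mathcal{O}\mid B(c^*)=\hat U\Sigma\hat V^T\}. \tag{1}$$

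Matrices and pairs of matrices carry the Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. For a pair $Z=(U,V)$ with columns $u_i$ and $v_i$, the approximate Jacobian is the $n\times n$ matrix with entries $J(Z)_{ik}:=u_i^TB_kv_i$. Finally, if $A\in R^{m\times m}$, its *corner* $A^\sharp$ is obtained by setting the first $n$ rows and columns of $A$ to zero. Note that $A^\sharp\Sigma=0$.

The method generates pairs $Z^{(\nu)}\in\mathcal{O}$ and vectors $c^{(\nu)}$. Take $\hat Z\in\mathcal{S}$ and put $E^{(\nu)}:=Z^{(\nu)}-\hat Z$. Theorem 4.2 of [4] asserts that if $J(Z^{(\nu)})$ is nonsingular, then the next iterate is defined and

$$\|E^{(\nu+1)}\|=O(\|E^{(\nu)}\|^2). \tag{2}$$

Two points are left open in this statement. First, the constant must be allowed to depend on a bound for $\|J(Z^{(\nu)})^{-1}\|_2$. Second, when $m\ge n+2$ the set $\mathcal{S}$ has positive dimension, and (2) is false for an arbitrary preassigned $\hat Z$. We shall identify the exact first-order term of $E^{(\nu+1)}$ for every $\hat Z\in\mathcal{S}$. This yields (2) for every $\hat Z$ when $m\le n+1$, and for a nearest $\hat Z$ in all dimensions. If $J$ is nonsingular on $\mathcal{S}$ and the iteration starts near $\mathcal{S}$, it also yields (2) with a single $\hat Z$ for all $\nu$.

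The argument in [4] represents the error by matrix logarithms, compares these with the computed skew-symmetric matrices through a chain of estimates, and then compares the Cayley transform with the exponential. Chan, Bai and Morini [3] and Bai, Morini and Xu [2] reexamined the method and proved quadratic convergence of $c^{(\nu)}$ in the root sense. Recently Yu, Wang, Shen and Li [10] obtained quotient convergence rates for a globalized variant, using inequalities for the Cayley transform and error bounds for the singular value decomposition. Lewis and Wylie [8] give a general theorem on Newton steps for two intersecting manifolds. It is stated for a lifting that depends on the intercept alone, whereas the lifting in [4] depends on the current iterate as well.

Our proof uses no logarithms, no perturbation theory for singular vectors, and no inequalities for the individual unknowns or for the Cayley transform. We differentiate the equation defining the step once, and solve the differentiated equation by inspection. As in [4], the constant is not computed explicitly.

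Two ideas are borrowed. That a vanishing derivative at a fixed point gives quadratic convergence is classical [9, Chapter 10], and Hüper [7] used it systematically for eigenvalue algorithms. Measuring the error from a nearest decomposition, and the resulting symmetry of the corner, appear in the analysis of a different algorithm by Fan, Shen, Luo and Lou [5, Lemma 3.4]; see also Aishima [1] for multiple eigenvalues. No result of these works is used in the proofs below.

The step is written as a smooth map in Section 2. The theorem is proved in Section 3, and the examples are in Section 4.

## 2. The Iteration as a Smooth Map.

In this section we recall the method of [4] and check that it is well defined. It will be convenient to allow arbitrary pairs $Z=(U,V)\in R^{m\times m}\times R^{n\times n}$, orthogonal or not.

Call $(H,K)\in R^{m\times m}\times R^{n\times n}$ *admissible* if both matrices are skew-symmetric and $H^\sharp=0$. One step consists of finding $c\in R^n$ and an admissible $(H,K)$ with

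$$U^TB(c)V+H\Sigma-\Sigma K=\Sigma, \tag{3}$$

and then forming

$$\Phi(Z):=(U\,\mathcal{C}(H),\,V\,\mathcal{C}(K)),\qquad \mathcal{C}(H):=\left(I+\tfrac12H\right)^{-1}\left(I-\tfrac12H\right). \tag{4}$$

Our $H$ and $K$ are the matrices $\tilde H$ and $\tilde K$ of [4]. The Cayley transform $\mathcal{C}(H)$ exists and is orthogonal for every skew-symmetric $H$. It satisfies $\mathcal{C}(0)=I$ and $\mathcal{C}'(0)H=-H$.

The linear part of (3) is the map

$$L_Z(d,H,K):=U^T(B(d)-B_0)V+H\Sigma-\Sigma K, \tag{5}$$

defined for $d\in R^n$ and admissible $(H,K)$. We claim that $L_Z$ is a bijection onto $R^{m\times n}$ whenever $Z$ lies in the open set

$$\Omega:=\{Z\mid \det J(Z)\neq0\}.$$

Indeed, the equation $L_Z(d,H,K)=F$ is solved uniquely in three stages, as in [4]:

(a) The diagonal of $H\Sigma-\Sigma K$ is zero, so the diagonal of $F$ equals $J(Z)d$. This determines $d$.

(b) For $j\le n<i$, the $(i,j)$ entry of $H\Sigma-\Sigma K$ is $\sigma_j^*H_{ij}$. This determines $H_{ij}$.

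(c) For $i<j\le n$, its $(i,j)$ and $(j,i)$ entries are $\sigma_j^*H_{ij}-\sigma_i^*K_{ij}$ and $\sigma_j^*K_{ij}-\sigma_i^*H_{ij}$. These determine $H_{ij}$ and $K_{ij}$, because $(\sigma_i^*)^2\ne(\sigma_j^*)^2$.

Thus (3) has a unique solution $(c(Z),H(Z),K(Z))$ for each $Z\in\Omega$. By Cramer's rule, this solution and $\Phi$ are smooth functions on $\Omega$. Moreover, $\Phi$ maps $\Omega\cap\mathcal{O}$ into $\mathcal{O}$. The method is

$$Z^{(\nu+1)}=\Phi(Z^{(\nu)}),\qquad c^{(\nu+1)}=c(Z^{(\nu)}),\qquad Z^{(0)}\in\mathcal{O}. \tag{6}$$

## 3. Quadratic Convergence.

In this section we prove the theorem. Its only computation is the following derivative.

LEMMA 3.1. *Let $\hat Z=(\hat U,\hat V)\in\mathcal{S}\cap\Omega$. Then $\Phi(\hat Z)=\hat Z$ and $c(\hat Z)=c^*$. For all skew-symmetric $P\in R^{m\times m}$ and $Q\in R^{n\times n}$,*

$$\Phi'(\hat Z)(\hat UP,\hat VQ)=(\hat UP^\sharp,0),\qquad c'(\hat Z)(\hat UP,\hat VQ)=0. \tag{7}$$

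*Proof.* At $\hat Z$ the solution of (3) is $(c^*,0,0)$, which gives the first assertion. Now put $U=\hat U(I+tP)$ and $V=\hat V(I+tQ)$ in (3), and differentiate at $t=0$. Since $\hat U^TB(c^*)\hat V=\Sigma$ and $P^\sharp\Sigma=0$, we get

$$L_{\hat Z}(\dot c,\dot H,\dot K)=P\Sigma-\Sigma Q=L_{\hat Z}(0,P-P^\sharp,Q).$$

The map $L_{\hat Z}$ is injective, so $\dot c=0$, $\dot H=P-P^\sharp$ and $\dot K=Q$. By (4), the derivative of $\Phi$ is $(\hat U(P-\dot H),\hat V(Q-\dot K))=(\hat UP^\sharp,0)$. □

THEOREM 3.2. *Suppose $\sigma_1^*>\ldots>\sigma_n^*>0$ and $c^*$ solves the (ISVP). The next iterate $\Phi(Z)\in\mathcal{O}$ is defined at every $Z=(U,V)\in\mathcal{O}$ for which $J(Z)$ is nonsingular. For each $\mu>0$ there is a constant $C>0$, depending only on $\mu$, $c^*$ and the data of the problem, such that*

$$\|\Phi(Z)-\hat Z-(\hat UP^\sharp,0)\|+\|c(Z)-c^*\|\le C\|Z-\hat Z\|^2 \tag{8}$$

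*whenever $Z\in\mathcal{O}$, $\|J(Z)^{-1}\|_2\le\mu$ and $\hat Z=(\hat U,\hat V)\in\mathcal{S}$. Here $P:=\frac12(\hat U^TU-U^T\hat U)$.*

*If $m\le n+1$, or if $\hat Z$ is a point of $\mathcal{S}$ nearest to $Z$, then $P^\sharp=0$, and hence*

$$\|\Phi(Z)-\hat Z\|\le C\|Z-\hat Z\|^2. \tag{9}$$

*Proof.* The first assertion was shown in Section 2. Write $E=(E_1,E_2):=Z-\hat Z$. The pairs $Z\in\mathcal{O}$ for which the smallest singular value of $J(Z)$ is at least $1/\mu$ form a compact set $\mathcal{K}\subset\Omega$. Choose $r>0$ so that the closed $r$-neighborhood of $\mathcal{K}$ lies in $\Omega$. The left side of (8) is bounded on $\mathcal{K}\times\mathcal{S}$, so only the case $\|E\|\le r$ needs proof. The segment from $\hat Z$ to $Z$ then lies in that compact neighborhood, where the first two derivatives of $\Phi$ and $c$ are bounded.

Expanding $(\hat U+E_1)^T(\hat U+E_1)=I$ gives $\hat U^TE_1=P-\frac12E_1^TE_1$. In the same way $\hat V^TE_2=Q-\frac12E_2^TE_2$ with $Q$ skew-symmetric. Hence

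$$E=(\hat UP,\hat VQ)+O(\|E\|^2).$$

Taylor's formula at $\hat Z$ and Lemma 3.1 now give (8).

If $m\le n+1$, the corner of a skew-symmetric matrix is zero. Suppose instead that $\hat Z$ is nearest to $Z$. Since $P^\sharp\Sigma=0$, the curve $(\hat U\mathcal{C}(tP^\sharp),\hat V)$ lies in $\mathcal{S}$. Its squared distance from $Z$ is least at $t=0$, where the derivative is $2\langle \hat U^TE_1,P^\sharp\rangle=2\|P^\sharp\|^2$. Therefore $P^\sharp=0$. □

Inequality (9) is the estimate (2). For $m\ge n+2$ the nearest point may change from step to step, so we show next that one fixed decomposition serves for the whole iteration. Because the $\sigma_i^*$ are positive and distinct, each pair of singular vectors $(\hat u_i,\hat v_i)$, $i\le n$, is unique up to a common sign. Hence $J$ takes a single value $J^*$ on $\mathcal{S}$.

COROLLARY 3.3. *Suppose in addition that $J^*$ is nonsingular. There are $\delta,C>0$ such that, if $Z^{(0)}\in\mathcal{O}$ lies within $\delta$ of $\mathcal{S}$, then all the iterates (6) are defined and $Z^{(\nu)}$ converges to some $\hat Z\in\mathcal{S}$. With this $\hat Z$, for all $\nu\ge0$,*

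$$\|E^{(\nu+1)}\|\le3C\|E^{(\nu)}\|^2,\qquad \|c^{(\nu+1)}-c^*\|\le C^{-1}2^{-2^{\nu+1}}. \tag{10}$$

*Proof.* Fix $\mu>\|(J^*)^{-1}\|_2$ and take $C$ from Theorem 3.2. Choose $\delta\le1/(2C)$ so that $\|J(Z)^{-1}\|_2\le\mu$ within distance $\delta$ of $\mathcal{S}$. Let $d_\nu:=dist(Z^{(\nu)},\mathcal{S})$. If $d_\nu\le\delta$, then (9) with a nearest point gives

$$d_{\nu+1}\le Cd_\nu^2\le\tfrac12d_\nu,\qquad \|Z^{(\nu+1)}-Z^{(\nu)}\|\le\tfrac32d_\nu.$$

By induction these hold for all $\nu$. Summing the steps shows that $Z^{(\nu)}$ has a limit $\hat Z\in\mathcal{S}$ and that $d_\nu\le\|E^{(\nu)}\|\le3d_\nu$. Hence $\|E^{(\nu+1)}\|\le3Cd_\nu^2\le3C\|E^{(\nu)}\|^2$. Finally, $Cd_\nu\le2^{-2^\nu}$, and (8) gives $\|c^{(\nu+1)}-c^*\|\le Cd_\nu^2$. □

We remark that the corollary covers the usual start, in which $Z^{(0)}$ comes from a singular value decomposition of $B(c^{(0)})$ with $c^{(0)}$ near $c^*$. As $c^{(0)}\to c^*$, every accumulation point of such pairs lies in $\mathcal{S}$, because singular values are continuous. By compactness, $dist(Z^{(0)},\mathcal{S})\to0$. The second inequality in (10) thus recovers the root convergence of [2, 3]. We make no claim about the quotient rate of the sequence $c^{(\nu)}$ alone.

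## 4. Two Examples.

In this section we show that neither of the two qualifications attached to (2) can be dropped.

**Example 1 (The choice of decomposition)**

Let $m\ge n+2$. Take $B_0=0$, and let $B_k$ have a one in position $(k,k)$ and zeros elsewhere. Then $c_k^*=\sigma_k^*$ is a solution, $\hat Z=(I_m,I_n)\in\mathcal{S}$ and $J^*=I_n$.

Let $G\in\mathcal{O}(m-n)$ be a rotation through a small nonzero angle, and put $Z^{(0)}:=(diag\{I_n,G\},I_n)$. This pair also lies in $\mathcal{S}$, so it is fixed by $\Phi$. Thus $E^{(1)}=E^{(0)}$ is nonzero and arbitrarily small, and (2) fails for this $\hat Z$. In the proof in [4], the corresponding gap is the bound on $\hat H^{(\nu)}-\tilde H^{(\nu)}$. The corner of this difference does not occur in the equations from which the bound is derived.

**Example 2 (The bound on the inverse Jacobian)**

Let $m=2$, $n=1$, $B(c)=(1,c)^T$ and $\sigma_1^*=1$. Then $c^*=0$, and we take $\hat Z=(I_2,1)$. Let $V=1$, and let $U$ be the rotation through an angle $\theta\in(0,\pi/2)$. Then $J=\sin\theta\ne0$, and (3) gives $c=H_{21}=\tan(\theta/2)$. By (4), the next $U$ is the rotation through

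$$\theta_+=\theta-2\arctan\left(\tfrac12\tan\tfrac\theta2\right)\in(0,\theta).$$

Every $J(Z^{(\nu)})$ is therefore nonsingular, and the angles decrease to zero. But $\theta_+=\theta/2+O(\theta^3)$, so $\|E^{(\nu+1)}\|/\|E^{(\nu)}\|\to1/2$. The convergence is only linear, and the constant in (8) cannot be chosen independently of $\mu$.
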